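# Divergence of Wirtinger Flow for Blind Demixing with a Weak Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectrally initialized Wirtinger flow for demixing $s$ sources of dimension $K$ from $m$ noiseless bilinear measurements. The guarantee of Dong and Shi requires $m\gtrsim\mu^2s^2\kappa^4K\log^8m$, where $\mu$ is the incoherence parameter and $\kappa$ is the condition number. We show that the product $\mu^2s\kappa^4K$ is a real barrier for this algorithm. Suppose that $s\ge2$, that $\mu$ exceeds an absolute constant, and that $\mu^2s^3\log^4m\le m/K\le\min\{c\mu^2s\kappa^4,K^c\}$, with $K$ odd and $m/K$ an integer. We give an explicit instance on which, with probability tending to one, every estimated source has norm at least $K^t$ at every iteration $t\ge2$. This holds simultaneously for all step sizes between $K^{-1/4}$ and a small constant. For larger step sizes it holds up to iteration $K^2/m$. Convex relaxation recovers the same instance exactly. The proof shows that a single weak source drives the iterates into a region of coherence and expansion, and then follows them inside this region.

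## I. Introduction

Blind demixing asks for $s$ pairs of vectors in $\mathbb C^K$, given $m$ samples of a sum of bilinear measurements. It models a receiver that hears several users at once through unknown channels. Besides its size, an instance has two parameters. The incoherence $\mu$ measures how peaked the channel spectra are, and the condition number $\kappa$ compares the strongest source with the weakest.

The convex approach originates with Ahmed, Recht and Romberg [2] and was extended to several sources by Ling and Strohmer [3]. For the design considered here, Jung, Krahmer and Stöger [4, Theorem 1.1] proved that nuclear norm minimization is exact with high probability once $m\ge CsK(\mu^2+\log K)\log^3m$. This condition does not involve $\kappa$.

Gradient methods are much cheaper. Ling and Strohmer [5] analyzed a regularized one. Ma, Wang, Chi and Chen [6] showed that for one source the iterates stay incoherent without regularization. Dong and Shi [1] extended this approach to demixing. Their theorem, in the noiseless case, asserts linear convergence with step size of order $1/s$ when $m\ge C\mu^2s^2\kappa^4K\log^8m$. They expect that $s^2$ can be reduced to $s$. The factor $\kappa^4$ also appears for Riemannian gradient descent [7]. Removing the condition number from the sample size of the related scaled gradient method for matrix sensing is posed as a problem in [8].

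The closest negative results concern separate parts of such algorithms. Heavy rows are known to capture spectral estimates [9]. Cai, Lu and You [10, Theorem 3.4] proved that the spectral estimate in matrix completion needs a sample size quadratic in the matrix condition number to be accurate. An inaccurate initial point, however, does not imply that the subsequent iterations fail. Zhang, Fattahi and Zhang [11] observed that gradient scaling destroys uniform smoothness when the rank is over-specified. For blind deconvolution, linear growth of the sample size in $\mu^2$ was observed numerically in [12]. We know of no published lower bound for the full trajectory of the algorithm in [1].

In this work we prove such a bound. In the parameter range of Theorem 1, the algorithm diverges when $m\le c\mu^2s\kappa^4K$, for every step size in $[K^{-1/4},\eta_0]$ with $\eta_0$ a small constant. The strong sources are initialized accurately, but they are lost together with the weak one. Thus, in this range, the sample size in [1] can be improved by a factor of at most $O(s\log^8m)$.

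The mechanism is as follows. The strong sources share a spectral peak. Their interference creates an outlier, of the spiked covariance type [13], in the spectral matrix of the weak source. The initial estimate of the weak source follows this outlier and becomes correlated with the few design vectors near the peak. The curvature there is of order $K^2/m$, so the first step overshoots. The main difficulty is to show that the algorithm does not recover afterwards, since the contributions of different sources could later cancel.

#### Notations

The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\asymp$, $O(\cdot)$ hide such constants. For vectors and matrices, $O(\cdot)$ refers to the Euclidean or spectral norm $\|\cdot\|$. The notation $o(1)$ refers to $K\to\infty$ and is uniform in all other parameters, including time. "With high probability" (w.h.p.) means with probability $1-o(1)$. Products, moduli and conjugates of vectors in $\mathbb C^m$ are entrywise. We write $d(p,q)$ for the sine of the angle between the complex lines through $p$ and $q$, and $p\propto q$ if these lines agree. We use standard Gaussian and Bernstein bounds [14] and the Davis–Kahan and Wedin theorems [15].

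## II. Problem Formulation

We use the model of [1] without noise:
$$y_j=\sum_{i=1}^s b_j^*h_i^\natural x_i^{\natural*}a_{ij}.\tag{1}$$
The $a_{ij}\sim\mathcal{CN}(0,I_K)$ are independent. The $b_j^*$ are the rows of the matrix formed by the first $K$ columns of the unitary $m\times m$ DFT matrix. The loss is
$$f(h,x)=\sum_j\Big|\sum_i b_j^*h_ix_i^*a_{ij}-y_j\Big|^2.\tag{2}$$
With $\|h_i^\natural\|=\|x_i^\natural\|$, the two parameters are
$$\mu=\sqrt m\,\max_{i,j}\frac{|b_j^*h_i^\natural|}{\|h_i^\natural\|},\qquad \kappa=\frac{\max_i\|x_i^\natural\|}{\min_i\|x_i^\natural\|}.$$

Throughout, $K$ is odd, $L=m/K$ is an integer, and $s\ge2$. We index the coordinates of $h_i$ by $|n|\le(K-1)/2$ and the measurements by $-m/2<j\le m/2$.

We now define the instance. Let $\chi$ have entries $\pm1/\sqrt2$ at $n=\pm1$ and zeros elsewhere. Put $\mu_1=0$. If $s=2$, put $\mu_2=\mu$. If $s\ge3$, put $\mu_2=\mu/\sqrt{s\log m}$ and $\mu_3=\dots=\mu_s=\mu$. For arbitrary fixed unit vectors $v_i^\natural$, let
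$$u_i^\natural=\frac{\mu_i}{K}\mathbf 1+\sqrt{1-\frac{\mu_i^2}{K}}\;\chi,\qquad
(h_i^\natural,x_i^\natural)=\begin{cases}\kappa^{-1}(u_1^\natural,v_1^\natural),&i=1,\\ (u_i^\natural,v_i^\natural),&i\ge2.\end{cases}\tag{3}$$
The condition number is $\kappa$. Under the assumptions of Theorem 1 the incoherence is exactly $\mu$, as we check in Appendix A. We allow $\kappa=\infty$, which means that the first user is silent.

## III. Main Results

### A. Wirtinger Flow Algorithm

Algorithm 1 of [1] takes $h_i^0x_i^{0*}$ to be the best rank-one approximation of $M_i=\sum_jy_jb_ja_{ij}^*$, with $\|h_i^0\|=\|x_i^0\|$. It then performs scaled gradient steps on (2):
$$h_i^{t+1}=h_i^t-\eta\frac{G_i^tx_i^t}{\|x_i^t\|^2},\qquad x_i^{t+1}=x_i^t-\eta\frac{G_i^{t*}h_i^t}{\|h_i^t\|^2},\tag{4}$$
where $G_i^t=\sum_j\big(\sum_lb_j^*h_l^tx_l^{t*}a_{lj}-y_j\big)b_ja_{ij}^*$.

### B. Theoretical Results

**Theorem 1.** *There are absolute constants $c_0,\eta_0,\mu_0>0$ with the following property. Suppose that $\mu\ge\mu_0$ and*
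$$\mu^2s^3\log^4m\ \le\ \frac mK\ \le\ \min\{c_0\mu^2s\kappa^4,\ K^{c_0}\}.\tag{5}$$
*On the instance (3), with probability $1-o(1)$ and simultaneously for all $\eta\ge K^{-1/4}$, the iterates satisfy*
$$\|h_i^tx_i^{t*}\|\ge K^t,\qquad \max_j\frac{|b_j^*h_i^t|}{\|h_i^t\|}\ge\frac12\sqrt{\frac Km}\qquad(1\le i\le s)\tag{6}$$
*for $2\le t\le K^2/m$. If also $\eta\le\eta_0$, then (6) holds for every $t\ge2$.*

Since $\|b_j\|=\sqrt{K/m}$, the second inequality says that every channel estimate is within a factor two of maximal coherence. Implicit regularization therefore fails for all sources. The step sizes $\eta\asymp1/s$ of [1] exceed $K^{-1/4}$ under (5). They are at most $\eta_0$ when $s$ is large or the proportionality constant is small.

**Corollary 1.** *Suppose that $\mu\ge\mu_0$, $\kappa^4\ge Cs^2\log^4K$ and $\mu^2s\kappa^4\le K^{c_0}$, with $C$ and $K$ large. Suppose that for every $m\ge m_0$, each instance with these parameters is recovered with probability at least $1/2$ by (4), for some $\eta\in[K^{-1/4},\eta_0]$. Then $m_0\ge\frac12c_0\mu^2s\kappa^4K$.*

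*Proof.* Apply Theorem 1 with $L=\lfloor c_0\mu^2s\kappa^4\rfloor$. ∎

Taking $s=2$, with one of $\mu,\kappa$ a small power of $K$ and the other polylogarithmic, shows that neither exponent in $\mu^2\kappa^4$ can be lowered at the price of logarithms. Taking $s=2$, $\mu=\mu_0$ and $\kappa=\infty$ shows that one silent user can cause divergence throughout $CK\log^4m\le m\le K^{1+c_0}$.

For large $\mu_0$, the first inequality in (5) implies the condition of [4] quoted above. Hence nuclear norm minimization recovers all these instances exactly w.h.p.

## IV. Trajectory Analysis for Blind Demixing

The proof has three parts.

- **Characterizing a region of coherence and expansion (RCE).** In this region the residual is concentrated near the spectral peak and one source dominates. Each step multiplies the residual by a trigonometric polynomial and nearly inverts the ratios between the source norms.
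- **Keeping the iterates in the RCE.** The multipliers are log-concave near the peak, which eventually confines the residual to two adjacent measurements. An energy estimate shows that the source norms stay separated.
- **Entering the RCE.** We compute the spectral initialization entrywise and follow a bounded number of steps.

We take $c_0\le1/100$ and first rewrite the algorithm. For $\omega\in\mathbb R/K\mathbb Z$, define the unit vector
$$k(\omega)=K^{-1/2}\big(e^{2\pi\mathrm in\omega/K}\big)_n,\qquad \omega_j=j/L,\qquad k_j=k(\omega_j).$$
We may assume $b_j=L^{-1/2}k_j$, because a unimodular factor can be moved from $b_j$ to $a_{ij}$. Write $\hat u(\omega)=k(\omega)^*u$. We identify a function of $\omega$ with its vector of samples at the $\omega_j$. Since $\sum_jk_jk_j^*=LI$,
$$|\hat u|\le\|u\|,\qquad\|\hat u\|=\sqrt L\|u\|,\qquad\Big\|\sum_jr_jk_j\Big\|\le\min\{\|r\|_1,\sqrt L\|r\|\}.\tag{7}$$
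The transform of $k(0)$ is $S(\omega)=\sin(\pi\omega)/(K\sin(\pi\omega/K))$. We measure distance from a frequency $\nu$ by
$$X_\nu(\omega)=d(k(\omega),k(\nu))=\sqrt{1-S(\omega-\nu)^2}\asymp\min\{1,|\omega-\nu|\}.\tag{8}$$
Define
$$\mathcal T(r)=\sum_jr_jk_jk_j^*,\qquad\Gamma_i(r)=\frac1{\sqrt K}\sum_jr_jk_ja_{ij}^*,\qquad\Lambda_i(u,v)_j=\frac{\hat u_j\,v^*a_{ij}}{\sqrt K},\tag{9}$$
so that $\Lambda_i(u,v)^*r=u^*\Gamma_i(r)v$.

Write $h_i^tx_i^{t*}=\zeta_i^tu_i^tv_i^{t*}$ with $\zeta_i^t>0$ and unit vectors $u_i^t,v_i^t$. Write the rescaled residual as
$$\rho_tr^t=\sum_i\zeta_i^t\Lambda_i(u_i^t,v_i^t)-\sqrt{L/K}\,y,\qquad\rho_t>0,\quad\|r^t\|=1.\tag{10}$$
Put $\lambda=\eta K/L$ and $\tau_i^t=\zeta_i^t/(\lambda\rho_t)$. Then (4) becomes
$$\begin{gathered}p_i^t=\Gamma_i(r^t)v_i^t-\tau_i^tu_i^t,\qquad q_i^t=\Gamma_i(r^t)^*u_i^t-\tau_i^tv_i^t,\\
u_i^{t+1}=\frac{p_i^t}{\|p_i^t\|},\qquad v_i^{t+1}=\frac{q_i^t}{\|q_i^t\|},\qquad\zeta_i^{t+1}\zeta_i^t=\lambda^2\rho_t^2\|p_i^t\|\|q_i^t\|.\end{gathered}\tag{11}$$
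All lemmas below hold on one event of probability $1-o(1)$, which does not depend on $\eta$.

### A. Characterizing the Region of Coherence and Expansion

The first lemma replaces the Gaussian design by a deterministic operator, uniformly over all residuals.

**Lemma 1.** *With $\epsilon=C\sqrt{L/K}$, for all $i$ and all $r,r'\in\mathbb C^m$,*
$$\|\Gamma_i(r)\Gamma_i(r')^*-\mathcal T(r\overline{r'})\|\le\epsilon\|r\|\|r'\|.\tag{12}$$

*Proof.* See Appendix B. ∎

Note that $1/\lambda\le\epsilon\le K^{-1/4}$. For unit vectors $r,u,u',v$, Lemma 1 and duality give
$$\|\Gamma_i(r)\|\le1+\epsilon,\qquad\|\Lambda_i(u,v)\|\le1+\epsilon,\qquad\Lambda_i(u',\Gamma_i(r)^*u)=\hat u'\,\overline{\hat u}\,r+O(\epsilon).\tag{13}$$
The last term of (10) has norm at most one (Appendix A). Hence
$$\rho_{t+1}r^{t+1}=\sum_i\frac{\zeta_i^{t+1}}{\|q_i^t\|}\Big(\hat u_i^{t+1}\overline{\hat u_i^t}\,r^t+O(\epsilon+\tau_i^t)\Big)+O(1).\tag{14}$$
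For $t\ge1$, let $F^t$ be the function $\sum_i\zeta_i^{t+1}\|q_i^t\|^{-1}\hat u_i^{t+1}\overline{\hat u_i^t}$, normalized so that $\sup|F^t|=1$.

Call a unit vector *flat* if its entries are positive, even in $n$, nonincreasing in $|n|$, and within a factor two of each other. For example, $k(0)$ is flat. Call a trigonometric polynomial $F$ of degree less than $K$ *admissible* if $\sup|F|=1$ and $F$ is uniformly within $\delta_0$ of a unimodular multiple of
$$\hat f\hat f'\big/\big(\hat f(0)\hat f'(0)\big)$$
for two flat vectors $f,f'$. The constant $\delta_0$ and an interval $\Omega=[-2\omega_*,2\omega_*]$ are fixed in Lemma 9.

We call step $t\ge1$ *regular* if, for all $i$,
$$\begin{gathered}\|p_i^t\|\asymp\|q_i^t\|\asymp1,\qquad\rho_t\asymp\max_l\zeta_l^t,\qquad|\hat u_i^t|\ge\tfrac12\ \text{ on }\Omega,\\ F^t\text{ is admissible},\qquad r^{t+1}\propto F^tr^t+O(\epsilon).\end{gathered}\tag{15}$$
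In a regular step $\tau_i^t=O(1/\lambda)$. Since $\lambda^2\ge K^{3/2}/L^2$, (11) also gives
$$\min_i\zeta_i^{t+1}\ge K\max_i\zeta_i^t.\tag{16}$$

Sources 1 and 2 will take turns being the largest and the smallest. Let $i_t=1$ for odd $t$ and $i_t=2$ for even $t$, and put
$$D_t=\sum_{i\ne i_t}\frac{\zeta_i^t}{\zeta_{i_t}^t}+\sum_{i\ne i_{t+1}}\frac{\zeta_{i_{t+1}}^t}{\zeta_i^t}.\tag{17}$$

**Definition 1.** Fix a sufficiently small absolute constant $\delta>0$. Iterate $t$ lies in the RCE if
$$\|X_0r^t\|\le\delta,\qquad d(u_i^t,k(0))\le\delta,\qquad d\big(v_i^t,\Gamma_i(r^t)^*k(0)\big)\le\delta\quad\text{for all }i,\tag{18a}$$
$$D_t\le\delta,\qquad\zeta_{i_t}^t\ge K.\tag{18b}$$

**Lemma 2.** *If iterate $t$ lies in the RCE, then step $t$ is regular and $D_{t+1}\le2D_t$. Moreover, $d(r^{t+1},r^t)$ and $d(u_i^{t+1},k(0))$ are $O(\delta)$, and*
$$\tau_i^t\,u_i^{t*}\Gamma_i(r^t)v_i^t=\big(\mathbb 1\{i=i_t\}+O(\delta)\big)/\lambda.\tag{19}$$
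*If in addition $d(u_i^t,k(\nu))$ and $d(u_i^{t+1},k(\nu))$ are at most $\gamma\le1/2$ for all $i$, then pointwise*
$$F^t=F^t(\nu)\big(1-X_\nu^2+O(\gamma X_\nu)\big),\qquad|F^t(\nu)|\ge(1+C\gamma^2)^{-1}.\tag{20}$$

*Proof.* See Appendix C. ∎

### B. Establishing Iterates in the Region of Coherence and Expansion

Let $t_0$ be a large constant. In the next two lemmas, $T\ge t_0$ and the iterates $t_0,\dots,T-1$ are assumed to lie in the RCE. This assumption is empty when $T=t_0$.

**Lemma 3.** *If $c_0$ is small enough, the three quantities in (18a) at time $T$ are at most $Ct_0^{-1/3}+o(1)$, with $C$ independent of $t_0$.*

*Proof.* See Appendix D. ∎

**Lemma 4.** *We have $D_T\lesssim D_{t_0}\exp\big((T-t_0)(C\epsilon^2-\frac1{2\lambda})\big)$.*

*Proof.* See Appendix E. ∎

**Remark 1.** Two steps return the ratios of the source norms almost to their previous values. The drift that separates them is only $1/\lambda\asymp\epsilon^2/\eta$. Lemma 4 therefore needs the errors of order $\epsilon$ to cancel between consecutive steps.

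### C. Establishing Entry into the Region of Coherence and Expansion

By rotation invariance, assume that every $v_i^\natural$ equals one unit vector $e$. Put
$$g_{ij}=a_{ij}^*e,\qquad\bar\mu^2=\sum_i\mu_i^2\in[s\mu^2/3,\,s\mu^2],\qquad g_j=\bar\mu^{-1}\sum_{i\ge2}\mu_ig_{ij},\qquad\vartheta=\bar\mu/\sqrt L.$$
The $g_j$ are independent standard complex Gaussians. We have
$$M_i=\vartheta\,\Gamma_i(Y),\qquad Y=\sqrt K\,y/\bar\mu=w+w',\qquad w_j=L^{-1/2}S_j\overline{g_j},\tag{21}$$
where $w'$ collects the terms that involve $\chi$. Condition (5) implies
$$\kappa^{-2}\le\sqrt{3c_0}\,\vartheta,\qquad\vartheta\log m=o(\mu_i/\bar\mu),\qquad\min\{\vartheta,\mu_i\}\ge L^{-1/2}\qquad(i\ge2).\tag{22}$$
Let $(\Phi,\phi)$ be the top eigenpair of $\mathcal T(|w|^2)$. Let $r^\star$ be $|\hat\phi|^2w$ normalized to unit length. The next two lemmas hold for a suitable common phase of each pair $(u_i^0,v_i^0)$.

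**Lemma 5 (weak source).** *We have $\zeta_1^0\asymp\vartheta$. There are positive numbers $\gamma_1,\gamma_2\asymp1$ with*
$$\|\hat u_1^0-\gamma_1\hat\phi\|_\infty+\max_j\big|K^{-1/2}a_{1j}^*v_1^0-\gamma_2\overline{w_j}\hat\phi_j\big|\le K^{-1/3}.$$

*Proof.* See Appendix F. ∎

**Lemma 6 (strong sources).** *For $i\ge2$ we have $\zeta_i^0=1+o(1)$ and*
$$\sqrt K\|\hat u_i^0-\hat u_i^\natural\|_\infty\lesssim(1+\mu_i)\vartheta\sqrt{\log m},\qquad\max_j|a_{ij}^*v_i^0-g_{ij}|\lesssim\vartheta\sqrt{\log m}.$$

*Proof.* See Appendix G. ∎

**Lemma 7 (first iterations).** *Fix $t_0$. Then $\zeta_1^1\ge K$, steps $1,\dots,t_0$ are regular, and $D_{t_0}=o(1)$. For some $F^0$,*
$$r^0=r^\star+O(K^{-1/4}),\qquad r^1\propto F^0r^0+O(K^{-1/4}).$$
*Each of $F^0,\dots,F^{t_0}$ is admissible with $o(1)$ in place of $\delta_0$.*

*Proof.* See Appendix H. ∎

**Remark 2.** The constants in Lemma 7 may depend on $t_0$. In Lemma 3 they are absorbed by taking $K$ large, so they do not affect the choice of $t_0$.

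*Proof of Theorem 1.* Choose $t_0$ so that $Ct_0^{-1/3}\le\delta/2$ in Lemma 3. Since $\epsilon^2\asymp\eta/\lambda$, we can choose $\eta_0$ so that the exponent in Lemma 4 is nonpositive for $\eta\le\eta_0$. For any $\eta$, this exponent is at most a constant when $T\le K/L=K^2/m$. In either case $D_T=o(1)$.

By induction on $T$, using Lemmas 2, 3, 4, 7 and (16), all iterates from $t_0$ on in the stated time range lie in the RCE. Hence all steps $t\ge1$ in that range are regular. Now $\zeta_1^1\ge K$ and (16) give the first bound in (6). The inequality $|\hat u_i^t(0)|\ge1/2$ gives the second. ∎

## V. Conclusion

In the range of Corollary 1, spectrally initialized Wirtinger flow needs order $\mu^2s\kappa^4K$ measurements for blind demixing. Below this level, one weak source can make the estimates of all sources diverge. Only a factor $s\log^8m$ separates this bound from the sufficient condition stated in [1].

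The result concerns the initialization and the scaled update of [1]. It does not cover step sizes below $K^{-1/4}$, and for $\eta>\eta_0$ it covers only $K^2/m$ iterations. The curvature estimate suggests that a silent user causes divergence up to $m$ of order $\eta K^2$, but we prove this only up to $K^{1+c_0}$.

## Appendix A: Technical Lemmas

We have $\sqrt K\hat\chi=-\mathrm i\sqrt2\,\psi$ with $\psi(\omega)=\sin(2\pi\omega/K)$. Since $|\psi|\lesssim X_0$ and $\mu\ge\mu_0$,
$$K|\hat u_i^\natural|^2\le\mu^2(1-X_0^2)+2\psi^2\le\mu^2.$$
Equality holds for $i=s$ at $\omega=0$, so the incoherence of (3) is $\mu$. The $w_j'$ are independent centered Gaussians with variances at most $6\psi_j^2/(\mu^2L)$.

W.h.p., for all $i,j$ and $r$,
$$|g_{ij}|+|g_j|\lesssim\sqrt{\log m},\qquad\|a_{ij}\|\le2\sqrt K,\qquad\Big\|K^{-1/2}\sum_jr_ja_{ij}\Big\|\lesssim\sqrt L\|r\|.\tag{23}$$
In particular $\|y\|\lesssim s\sqrt{\log m}$, and so $\sqrt{L/K}\|y\|\le1$.

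Divide the measurements into $K$ blocks $I$ of $L$ consecutive indices. On a unit interval, $\max|F|^2\le\int(|F|^2+2|F|\,|dF/d\omega|)$. Summing and using Parseval's identity, as in Gallagher's proof of the large sieve [16], gives
$$\sum_I\max_{j\in I}|\hat u_j|^2\lesssim\|u\|^2,\qquad\text{hence}\qquad\|\mathcal T(r)\|\lesssim\max_I\|r_I\|_1.\tag{24}$$

**Lemma 8.**

1. *A flat vector $f$ satisfies $\hat f(0)\ge0.7$ and $|\hat f|\le\hat f(0)(1+|S|)/2$.*
2. *If $G$ is a product of $l\le L$ transforms of flat vectors, then $L^{-1}\sum_jS_jG_jk_j$ is a flat vector times a number in $[2^{-l}/(2l),1]$.*
3. *The matrix $\mathcal T_0=L^{-1}\mathcal T(S^2)$ has top eigenvalue at least $2/3$, all other eigenvalues at most $1/3$, and a flat top eigenvector $f_0$.*

*Proof.* 1) We have $\hat f(0)^2\ge(\min_n f_n)\sum_n f_n\ge\frac12\sum_n f_n^2$. The constant part $(\min_n f_n)\mathbf 1$ carries at least half of $\sum_n f_n$, which gives the second bound.

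2) Call a nonnegative even sequence that is nonincreasing in $|n|$ a *bell*. Convolutions of bells are bells, as in Wintner's theorem [17]. Indeed, it suffices to check this for indicators of symmetric intervals. So the Fourier coefficients of $G$ form a bell, with total mass $G(0)\ge2^{-l}$ on at most $lK$ points.

There is no aliasing. Hence the $n$th coordinate of our vector is $K^{-1/2}$ times the mass of this bell in the window of $K$ points centered at $n$. These masses form a bell. For $|n|\le(K-1)/2$, the window contains the nonnegative or the nonpositive half of the central window, whose mass is at least $G(0)/l$. This proves flatness and the lower bound. The upper bound follows from (7).

3) The matrix is positive semidefinite with trace one, and $k(0)^*\mathcal T_0k(0)=(2K^2+1)/(3K^2)$. Power iteration from $k(0)$ therefore converges to $f_0$. It preserves flatness by part 2. ∎

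Since $\mathbb E\|\mathcal T(|w|^2)-\mathcal T_0\|_F^2\le1/L$, we have w.h.p., for a suitable phase of $\phi$,
$$\|\phi-f_0\|\lesssim\sqrt{\log m/L},\qquad\|w\|=1+o(1),\qquad\Phi\ge\tfrac23-o(1).\tag{25}$$
It follows that $\||\hat\phi|^2w\|\asymp1$ and that $|r_j^\star|^2\asymp|g_j|^2/L$ for $\omega_j\in\Omega$.

The eigenvector equation reads $\Phi\hat\phi(\omega)=\sum_j|w_j|^2\hat\phi_jS(\omega-\omega_j)$. With (23) and $|S(\omega)|\lesssim(1+|\omega|)^{-1}$, it gives $|\hat\phi(\omega)|\lesssim(1+|\omega|)^{-1}\log m$. Therefore, w.h.p.,
$$\|\psi\hat\phi\|_\infty\lesssim K^{-1}\log m,\qquad\|w'\hat\phi\|\lesssim K^{-1/2}\log^{3/2}m.\tag{26}$$

**Lemma 9.** *There are absolute constants $\omega_*,\beta,\delta_0>0$ such that every flat $f$ has $\hat f\ge0.6$ on $\Omega$, and every admissible $F$ satisfies*
$$|F|\ge\tfrac12\ \text{ and }\ \beta\le-(\log|F|)''\le1/\beta\ \text{ on }\Omega,\qquad|F(\omega)|\le e^{-\beta}|F(0)|\ \text{ for }|\omega|\ge\omega_*.$$

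*Proof.* By Bernstein's inequality, the $l$th derivative of a trigonometric polynomial of degree less than $K$ and period $K$ is at most $(2\pi)^l$ times its supremum. A normalized product of two flat transforms is real and even, equals one at zero, and has modulus at most $(1+|S|)/2$. Its second derivative at zero is therefore at most $-c$. Choose $\omega_*$ small, and then choose $\delta_0$ and $\beta$ small. ∎

Put $T_1=\lceil20\beta^{-1}L^2\log L\rceil$ and $W_t=t^{-1}\big(1+(tL^{-2}\log^2L)^{1/3}\big)$. Then
$$1/t\le W_t\le2t^{-2/3},\qquad\sum_{t\le T_1}W_t\lesssim\log L.\tag{27}$$

**Lemma 10.** *W.h.p. the following holds for every $1\le t\le T_1$ and every product $P$ of $t$ admissible polynomials. The function $|P|$ has a unique maximizer $\nu$, with $|\nu|<\omega_*$, and $\tilde r=Pr^\star/\|Pr^\star\|$ satisfies $\|X_\nu\tilde r\|^2\lesssim W_t$. If $t=T_1$, then $\|\tilde r_{J^c}\|\le L^{-5}$, where $J=\{j_0,j_0+1\}$ and $\omega_{j_0}\le\nu<\omega_{j_0+1}$.*

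*Proof.* A sum of $\ell$ independent standard exponentials is below $x\ell$ with probability at most $(ex)^\ell$. Combine this with the usual upper tail and a union bound. W.h.p. every run $I$ of $\ell$ consecutive indices with frequencies in $\Omega$ satisfies
$$\frac\ell L\,L^{-3/\ell}\lesssim\|r_I^\star\|^2\lesssim\frac{\ell+\log L}L.\tag{28}$$

Lemma 9 gives the claim about $\nu$. It also shows that $\Pi=|P|^2/|P(\nu)|^2$ is at most $e^{-2ctX_\nu^2}$ everywhere and at least $e^{-t(\omega-\nu)^2/\beta}$ on $\Omega$. By Jensen's inequality,
$$ct\|X_\nu\tilde r\|^2\le\log\frac{\sum_j|r_j^\star|^2e^{-ctX_\nu(\omega_j)^2}}{\sum_j|r_j^\star|^2\Pi_j}.$$
Splitting $\Omega$ into runs of length $\lceil L/\sqrt t\rceil$ bounds the numerator by $C(t^{-1/2}+L^{-1}\log L)$. A run of $\ell\le\omega_*L$ indices next to $\nu$ bounds the denominator below by
$$c\,\frac\ell L\exp\Big(-\frac{3\log L}\ell-\frac{t\ell^2}{\beta L^2}\Big).$$
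Let $x=tL^{-2}\log^2L$, so that $x\lesssim\log^3L$. If $x\le1$, take $\ell=\lfloor\omega_*L/\sqrt t\rfloor$, and the logarithm is $O(1)$. If $x>1$, take $\ell=\lceil x^{-1/3}\log L\rceil$, and the logarithm is $O(x^{1/3})$. This proves the first bound.

For $j\notin J$, Lemma 9 gives $\Pi_j\le e^{-\beta t/L^2}\max_J\Pi$. By (28), $|r_j^\star|^2\gtrsim L^{-4}$ on $J$. Thus $\|\tilde r_{J^c}\|^2\lesssim L^{-16}$ when $t=T_1$. ∎

**Lemma 11.** *Suppose that steps $t-1$ and $t$ are regular. Then*
$$\|q_i^{t-1}\|\,p_i^t=\sum_jr_j^t\overline{r_j^{t-1}}\,\hat u_i^{t-1}(\omega_j)\,k_j+O(\epsilon).\tag{29}$$
*For $|\nu|\le\omega_*$, each of $d(r^t,r^{t-1})$, $\|X_\nu r^t\|$ and $d(u_i^{t+1},k(\nu))$ is at most $C\|X_\nu r^{t-1}\|+O(\epsilon)$. Here $C$ does not depend on the constants in (15).*

*Proof.* Equation (29) follows from (11) and (12). We may assume that $\|X_\nu r^{t-1}\|$ is small. We have $|F^{t-1}-F^{t-1}(\nu)|\lesssim X_\nu$ and $|F^{t-1}(\nu)|\ge1/2$. This bounds $d(r^t,r^{t-1})$, and hence $\|X_\nu r^t\|$.

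The component of the sum in (29) along $k(\nu)$ is $\hat u_i^{t-1}(\nu)\,r^{t-1*}r^t+O(\|X_\nu r^t\|)$, which has modulus at least $1/4$. By Cauchy–Schwarz, its orthogonal component has norm at most $\|X_\nu r^t\|$. ∎

## Appendix B: Proof of Lemma 1

Let $E$ be the matrix with entries $K^{-1}a_{ij}^*a_{il}-\mathbb 1\{j=l\}$. By the singular value bounds for a $K\times2L$ Gaussian matrix, each block $E_{II'}$ has norm $O(\sqrt{L/K})$ with probability at least $1-2e^{-L}$. Since $L\ge\log^4m$, this holds w.h.p. for all $i,I,I'$.

For unit vectors $u,u'$, it follows that
$$\big|u^*[\Gamma_i(r)\Gamma_i(r')^*-\mathcal T(r\overline{r'})]u'\big|=\Big|\sum_{j,l}\overline{\hat u_j}r_jE_{jl}\overline{r_l'}\hat u_l'\Big|\lesssim\sqrt{\frac LK}\sum_I\|(\hat ur)_I\|\sum_{I'}\|(\hat u'r')_{I'}\|.$$
By Cauchy–Schwarz and (24), the two sums are $O(\|r\|)$ and $O(\|r'\|)$. ∎

## Appendix C: Proof of Lemma 2

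Put $z_i=\Gamma_i(r^t)^*k(0)$. By (12) and (18a),
$$\Gamma_i(r^t)=k(0)z_i^*+O(\delta),\qquad\|z_i\|=1+O(\delta).$$
So $|u_i^{t*}\Gamma_i(r^t)v_i^t|=1+O(\delta)$, and (13) gives $\|\Lambda_i(u_i^t,v_i^t)\|=1+O(\delta)$. By (10) and (18b),
$$\rho_t=(1+O(\delta))\zeta_{i_t}^t,\qquad r^t=\Lambda_{i_t}(u_{i_t}^t,v_{i_t}^t)+O(\delta).$$
This proves (19).

It also follows that $\|p_i^t\|$ and $\|q_i^t\|$ are $1+O(\delta)$, and that $d(u_i^{t+1},k(0))=O(\delta)$. By (11), the ratios of the source norms are inverted up to factors $1+O(\delta)$. Hence $D_{t+1}\le2D_t$. The term $i_{t+1}$ therefore dominates (14), and $F^t$ is within $O(\delta)$ of a unimodular multiple of $S^2$. This gives (15) and $d(r^{t+1},r^t)=O(\delta)$.

If $u$ is a unit vector with $d(u,k(\nu))\le\gamma\le1/2$, decomposing it along $k(\nu)$ gives
$$\hat u=\hat u(\nu)\big(S(\cdot-\nu)+O(\gamma X_\nu)\big),\qquad|\hat u(\nu)|\ge1/2.$$
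So each summand of $F^t$ equals its value at $\nu$ times $1-X_\nu^2+O(\gamma X_\nu)$. At $\nu$, the dominant summand has modulus at least twice the sum of the other moduli. This proves the expansion in (20). The bound on $|F^t(\nu)|$ follows from $\sup|F^t|=1$ and $1-X^2+C\gamma X\le1+C'\gamma^2$. ∎

## Appendix D: Proof of Lemma 3

Steps $1,\dots,T-1$ are regular by Lemmas 2 and 7. It suffices to prove
$$\|X_0r^t\|\le Ct_0^{-1/3}+o(1)\qquad(t_0-3\le t\le T).\tag{30}$$
Indeed, Lemma 11 then gives a bound of the same form for $d(r^T,r^{T-1})$, $d(u_i^{T-1},k(0))$ and $d(u_i^T,k(0))$. The claim for $v_i^T$ follows from $v_i^T\propto\Gamma_i(r^{T-1})^*u_i^{T-1}+O(\epsilon)$.

**1) Times up to $T_1$.** Put $P_t=F^0\cdots F^{t-1}$, $N_t=\|P_tr^\star\|\le1$ and $\tilde r^t=P_tr^\star/N_t$. Let $\nu_t$ maximize $|P_t|$, and put $d_t=d(r^t,\tilde r^t)$.

Decompose $\tilde r^t$ along $r^t$ and multiply by $F^t$. The distance of $F^t\tilde r^t$ from the line through $r^{t+1}$ is then at most $d_t+O(K^{-1/4})$. Since $\|F^t\tilde r^t\|=N_{t+1}/N_t$, induction gives
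$$d_t\lesssim(t+1)K^{-1/4}/N_t.\tag{31}$$
Strong concavity of $\log|P_{t+1}|$ on $\Omega$ gives
$$|\nu_{t+1}-\nu_t|\le\frac{|(\log|F^t|)'(\nu_t)|}{\beta t}\lesssim\frac1t.\tag{32}$$
For $1\le t\le t_0$, Lemmas 7–9 give $N_t\gtrsim2^{-t_0}$ and $\nu_t=o(1)$. In particular $d_t\le L^{-5}$ for these times.

We show by induction that $d_t\le L^{-5}$ up to time $\min\{T,T_1\}$. Suppose this holds up to time $t\ge t_0$. By Lemma 10 and (32), both $\|X_{\nu_t}r^{t-2}\|$ and $\|X_{\nu_t}r^{t-1}\|$ are $O(\sqrt{W_t})$. By Lemma 11, we may apply (20) with $\nu=\nu_t$ and $\gamma=O(\sqrt{W_t})$. Hence
$$|F^t|\ge1-C(X_{\nu_t}^2+W_t),\qquad|(\log|F^t|)'(\nu_t)|\lesssim\sqrt{W_t}.$$
The first bound and Lemma 10 give $N_{t+1}/N_t\ge1-CW_t$. Multiplying these inequalities and using (27), we get $N_{t+1}\ge N_{t_0}L^{-C_2}$ for an absolute constant $C_2$. For small $c_0$, (31) now gives $d_{t+1}\le L^{-5}$, which completes the induction.

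The second bound, with (27) and (32), gives
$$|\nu_{t+1}|\le o(1)+C\sum_{l\ge t_0}l^{-4/3}\le o(1)+C't_0^{-1/3}.$$
Together with Lemma 10, this proves (30) for $t\le T_1$.

**2) Times after $T_1$.** Let $J$ be the pair given by Lemma 10 at time $T_1$. Put $\ell_t=\|r_{J^c}^t\|/\|r_J^t\|$. Since $|F^{T_1}|\ge1/2$ on $J$, both $\ell_{T_1}$ and $\ell_{T_1+1}$ are $O(L^{-5})$. We claim that $\ell_t\le L^{-4}$ up to time $T$, which implies (30).

Suppose the claim holds at times $t-1$ and $t$. Put
$$\nu=\sum_{j\in J}|r_j^t|^2\omega_j\big/\|r_J^t\|^2.$$
Consider (29) at either of these two times. The terms outside $J$ contribute $O(L^{-4})$. By (18a) and Lemma 2, the coefficients on $J$ are a common unimodular factor times $|r_j^t|^2+O(\delta)$. For $j\in J$,
$$k_j=k(\nu)+(\omega_j-\nu)k'(\nu)+O(L^{-2}).$$
The choice of $\nu$ cancels the main linear term. Thus (20) applies with $\gamma=O(\delta/L)$.

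Let $\tilde F=F^t/F^t(\nu)$ and $x_*=\pi/(\sqrt3L)$. The expansion of $S$ at zero gives $X_\nu\ge(1-o(1))x_*$ on $J^c$. A distribution on two points at distance $1/L$ has variance at most $1/(4L^2)$, so
$$\|X_\nu r_J^t\|^2\le(\tfrac14+o(1))\,x_*^2\|r_J^t\|^2.$$
For small $\delta$, (20) therefore yields
$$\max_{J^c}|\tilde F|\le1-0.9x_*^2,\qquad\|\tilde Fr_J^t\|\ge(1-0.3x_*^2)\|r_J^t\|.$$
By (15), $\ell_{t+1}\le(1-x_*^2/2)\ell_t+O(\epsilon)$. This is at most $L^{-4}$ because $\epsilon=o(L^{-6})$. ∎

## Appendix E: Proof of Lemma 4

Let $(\Phi_t,\varphi_t)$ be the top eigenpair of $\mathcal T(|r^t|^2)$. This matrix has trace one. In the RCE, $\Phi_t\ge1-\delta^2$, so the other eigenvalues are at most $\delta^2$. Put
$$\Delta_t=d(r^{t+1},r^t),\qquad\alpha_t=\max_id(u_i^t,\varphi_t).$$
The spectral gap gives $d(\varphi_{t+1},\varphi_t)+|\Phi_{t+1}-\Phi_t|\lesssim\Delta_t$.

**1) An energy estimate.** By (29), $u_i^{t+2}\propto\mathcal T(|r^t|^2)u_i^t+O(\Delta_t+\epsilon)$. Hence, for $t_0\le t\le T-3$,
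$$\alpha_{t+2}\le C\delta^2\alpha_t+C(\Delta_t+\Delta_{t+1}+\epsilon).\tag{33}$$

Fix $t_0\le t\le T-1$ and put $U=|\hat\varphi_t|^2\in[0,1]$. For $u\perp\varphi_t$ we have $\|\hat ur^t\|\le\delta\|u\|$. Decompose $u_i^t$ and $u_i^{t+1}$ along $\varphi_t$ in (14). Since one source dominates,
$$r^{t+1}\propto r':=Ur^t+e',\qquad\|e'\|\le E_t:=C\delta(\alpha_t+\alpha_{t+1}+\Delta_t)+C\epsilon.$$
Let $n_t=\|(U-\Phi_t)r^t\|$. Then $\Delta_t\lesssim n_t+E_t$. Since $\sum_j(U_j-\Phi_t)|r_j^t|^2=0$,
$$\sum_jU_j^2(U_j-\Phi_t)|r_j^t|^2=\sum_j(U_j+\Phi_t)(U_j-\Phi_t)^2|r_j^t|^2\ge\Phi_tn_t^2.$$
Using $\varphi_t$ as a test vector for $\Phi_{t+1}$, we obtain
$$\|r'\|^2(\Phi_{t+1}-\Phi_t)\ge\sum_j(U_j-\Phi_t)|r_j'|^2\ge\Phi_tn_t^2-2n_tE_t-E_t^2.$$
As $\|r'\|\asymp1$, it follows that $\Phi_{t+1}-\Phi_t\ge c\Delta_t^2-CE_t^2$.

Let $A$ and $B$ be the sums of $\alpha_t^2$ and $\Delta_t^2$ over $t_0\le t<T$, and put $H=1+(T-t_0)\epsilon^2$. Telescoping gives $B\lesssim H+\delta^2(A+B)$. Summing the squares of (33) gives $A\lesssim H+B$. For small $\delta$, we conclude that
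$$A+B\lesssim1+(T-t_0)\epsilon^2.\tag{34}$$

**2) The source norms.** For $t_0<t<T$, put
$$\mathcal E_t=\alpha_t^2+\alpha_{t-1}^2+\Delta_{t-1}^2+\epsilon^2,\qquad\sigma_{i,t}=\|\Gamma_i(r^t)\|=1+O(\delta).$$
By (12), the top left singular vector of $\Gamma_i(r^t)$ is within $O(\epsilon)$ of $\varphi_t$. Also $v_i^t\propto\Gamma_i(r^{t-1})^*u_i^{t-1}+O(\epsilon)$. Thus $u_i^t$ and $v_i^t$ are within distance $O(\sqrt{\mathcal E_t})$ of the top singular directions. Consequently $\|\Gamma_i(r^t)v_i^t\|$ and $\|\Gamma_i(r^t)^*u_i^t\|$ both equal $\sigma_{i,t}(1-O(\mathcal E_t))$. Expanding $\|p_i^t\|^2$ and $\|q_i^t\|^2$ and using (19) gives
$$\log(\|p_i^t\|\|q_i^t\|)=\log\sigma_{i,t}^2-\frac{2\cdot\mathbb 1\{i=i_t\}+O(\delta)}\lambda+O(\mathcal E_t).$$

First-order eigenvalue perturbation gives $\log\sigma_{i,t}^2=\log\Phi_t+\xi_{i,t}+O(\epsilon^2)$, where
$$\xi_{i,t}=\Phi_t^{-1}\varphi_t^*\big[\Gamma_i(r^t)\Gamma_i(r^t)^*-\mathcal T(|r^t|^2)\big]\varphi_t.$$
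This expression does not depend on the phases of $r^t$ and $\varphi_t$. The sesquilinear bound (12) therefore shows that $|\xi_{i,t}-\xi_{i,t-1}|\lesssim\epsilon\Delta_{t-1}\le\mathcal E_t$.

Divide the last identity of (11) at time $t$ by the same identity at time $t-1$. For $t_0+2\le t<T$, we get
$$\log\frac{\zeta_i^{t+1}}{\zeta_i^{t-1}}=C_t+\frac{2\cdot\mathbb 1\{i=i_{t-1}\}-2\cdot\mathbb 1\{i=i_t\}+O(\delta)}\lambda+O(\mathcal E_t+\mathcal E_{t-1}),$$
where $C_t$ does not depend on $i$. At times $t\pm1$, source $i_{t-1}$ is the largest and source $i_t$ is the smallest. Hence
$$D_{t+1}\le D_{t-1}\exp\big(-1/\lambda+C(\mathcal E_t+\mathcal E_{t-1})\big).$$
Iterate this inequality and apply (34). The first two steps are covered by $D_{t+1}\le2D_t$. ∎

## Appendix F: Proof of Lemma 5

Write $a_j=a_{1j}=\overline{g_{1j}}e+a_j^\perp$ and $\Gamma=\Gamma_1$.

**1) The background is small.** If $r$ is independent of the $a_j$, then $\Gamma(r)$ has the law of $K^{-1/2}\mathcal T(|r|^2)^{1/2}$ times a standard Gaussian matrix. Its norm is then at most $3\|\mathcal T(|r|^2)\|^{1/2}$ w.h.p. The same bound holds for $\Gamma(r)(I-ee^*)$ when $r$ is a function of the $g_{ij}$.

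By (24) and concentration of the block sums, $\|\Gamma(w')(I-ee^*)\|\lesssim1/\mu$. For the same reason, sources $2,\dots,s$ contribute $O(1/\mu)$ to $\Gamma(w')e$. Source 1 contributes
$$\kappa^{-2}\vartheta^{-1}L^{-1}\sum_j|g_{1j}|^2k_jk_j^*\chi,$$
which is $O(\sqrt{c_0})$ by (22) and (24). So $\|\Gamma(w')\|\le0.01$ for large $\mu_0$ and small $c_0$.

**2) Separating the outlier.** Condition on all $g_{ij}$. The vector $\theta=\overline w\hat\phi/\sqrt\Phi$ has unit norm. Put
$$\xi=\sum_j\theta_ja_j^\perp,\qquad a_j'=a_j-\overline{\theta_j}\xi.$$
Then $\xi$ is a standard Gaussian vector in $e^\perp$, independent of the $a_j'$. Define $\Gamma'$ as in (9) with $a_j'$ in place of $a_j$, so that
$$\Gamma(Y)=K^{-1/2}\Big(\sum_jY_j\theta_jk_j\Big)\xi^*+\Gamma'(Y).$$
The sum in parentheses is $\sqrt\Phi\,\phi+O(\|w'\hat\phi\|)$. Moreover,
$$\Gamma'(Y)^*\phi=\sqrt{\Phi/K}\Big(\sum_j\theta_j\overline{g_{1j}}\Big)e+O\big(\sqrt L\|w'\hat\phi\|\big).$$
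The vector $\theta$ does not depend on the $g_{1j}$, so the last sum is $O(\sqrt{\log m})$ w.h.p. By (26),
$$\Gamma(Y)=\phi z^*+N+O(K^{-2/5}),\qquad z=\sqrt{\Phi/K}\,\xi,\qquad N=(I-\phi\phi^*)\Gamma'(Y).$$
Here $N$ is independent of $z$, and $0.8\le\|z\|\le1.1$. By Lemma 1, (25) and part 1,
$$\|N\|\le\sqrt{1/3}+0.01+o(1)\le0.6.$$

**3) The singular vectors.** Let $(\sigma,u,v)$ be the top singular triple of $\phi z^*+N$. Its Gram matrix is $zz^*+N^*N$. So $0.8\le\sigma\le2$, and the second singular value is at most $0.6$. Put $Q=\sum_{n\ge0}\sigma^{-2n}(N^*N)^n$, which satisfies $I\preceq Q\preceq3I$. Then
$$v=\frac{Qz}{\|Qz\|},\qquad u=\frac{(z^*Qz)\phi+NQz}{\sigma\|Qz\|}.$$
Let $b$ be any of the vectors $N^*k_j$ or $K^{-1/2}a_j'$. These have bounded norm and are independent of $z$. By a union bound, w.h.p.
$$|b^*(N^*N)^nz|\lesssim(n+1)\,0.36^n\sqrt{\log m/K}\qquad\text{for all such }b\text{ and all }n.$$
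Summing the series gives $|b^*Qz|\lesssim\sqrt{\log m/K}$. Since $a_j^*v=\theta_j\xi^*v+a_j'^*v$, the two claimed approximations hold for $(u,v)$ with error $O(\sqrt{\log m/K})$. By Wedin's theorem, passing to $\Gamma(Y)$ adds an error $O(K^{-2/5})$. Finally, $M_1=\vartheta\Gamma(Y)$ gives $\zeta_1^0\asymp\vartheta$. ∎

## Appendix G: Proof of Lemma 6

We use a Gaussian version of the leave-one-out argument of [6]. Fix $i\ge2$, drop the indices $i$ and $0$, and put $\vartheta'=\vartheta\sqrt{\log m}$. Each estimate below fails with probability $O(m^{-10})$, which permits the union bounds.

Write $M=ze^*+N$ with $Ne=0$. The block sums of $|Y|^2$ are $O(1)$. Hence $\|\mathcal T(|Y|^2)\|\lesssim1$ and $\|N\|\lesssim\vartheta$, as in Appendix F. We have $\mathbb Ez=u^\natural$ and
$$\sqrt K\hat z_l=\vartheta\sum_jY_jg_{ij}S(\omega_l-\omega_j).$$
The variables $Y_jg_{ij}$ are independent with subexponential norm $O(L^{-1/2})$. Bernstein's inequality gives $\sqrt K\|\hat z-\hat u^\natural\|_\infty\lesssim\vartheta'$, and so $\|z-u^\natural\|\lesssim\vartheta'$. Therefore $\zeta=1+O(\vartheta')$ and
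$$v=v_\parallel e+v_\perp,\qquad\|v_\perp\|\lesssim\vartheta,\qquad v_\parallel=1-O(\vartheta^2).$$

Condition on all the $g_{lj}$ and fix a unit vector $\theta\in\mathbb C^m$. With $\xi=\sum_j\theta_ja_j^\perp$, write
$$N=b\xi^*+N',\qquad b=\vartheta K^{-1/2}\sum_jY_j\theta_jk_j.$$
Then $N'$ is independent of $\xi$, $\|b\|\lesssim\vartheta/\sqrt K$, and $\|N'\|\lesssim\vartheta$. The equations $\zeta v_\perp=N^*u$ and $\zeta u=v_\parallel z+Nv_\perp$ imply
$$(\zeta^2-N'^*N')v_\perp=v_\parallel N'^*z+(\xi^*v)N'^*b+\zeta(b^*u)\xi.$$
Multiply by $\xi^*(\zeta^2-N'^*N')^{-1}$. The first term on the right becomes $O(\vartheta')$, by the series argument of Appendix F. The second becomes $O(\vartheta^2|\xi^*v|)$ and is absorbed on the left. Hence
$$|\xi^*v|\lesssim\vartheta'+K|b^*u|.\tag{35}$$

Let $H=\sqrt K\|\hat u\|_\infty$. Take $\theta_j$ proportional to $\overline{Y_j}S(\omega_l-\omega_j)$, a vector of norm $O(1)$. Then (35) and the block sum bound give
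$$\sqrt K|k_l^*Nv|\lesssim\vartheta\vartheta'+\vartheta^2H\sum_j|Y_j|^2|S(\omega_l-\omega_j)|\lesssim\vartheta\vartheta'+\vartheta'^2H.$$
Substituting into $\zeta u=v_\parallel z+Nv$ yields $H\lesssim1+\mu_i$, and then the first estimate of the lemma.

Now take $\theta$ to be the $j$th coordinate vector. Then (35) gives $|a_j^{\perp*}v|\lesssim\vartheta'+\vartheta|Y_j|H$. This is $O(\vartheta')$, since $|Y_j|\lesssim\sqrt{\log m/L}$ and $H\lesssim\sqrt L$. The second estimate follows. ∎

## Appendix H: Proof of Lemma 7

For a deterministic function $G$ with $|G|\le1$, Chebyshev's inequality gives w.h.p.
$$\sum_j|w_j|^2G_jk_j=L^{-1}\sum_jS_j^2G_jk_j+o(1),\qquad\|Gw\|^2=L^{-1}\|SG\|^2+o(1).\tag{36}$$
We use this for a bounded number of functions, none of which depends on $\eta$. If $G$ is a product of a bounded number of flat transforms, Lemma 8 shows that the first vector is, up to $o(1)$, a flat vector times a factor $\asymp1$. In that case also $\|Gw\|\asymp1$.

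**1) The initial residual.** Lemma 5 and (7) give
$$\Lambda_1(u_1^0,v_1^0)=\gamma_1\gamma_2|\hat\phi|^2w+O(\sqrt LK^{-1/3}).$$
By Lemma 6 and (23), the other terms of (10) total $O(s\sqrt{L\log m/K})$. Hence
$$\rho_0\asymp\vartheta,\qquad r^0=r^\star+O(K^{-1/4}),\qquad\tau_i^0\lesssim L^{3/2}K^{-3/4}.$$
By (25), $r^0=\gamma\hat f_0^2w+O(\sqrt{\log m/L})$ with $\gamma\asymp1$. The terms containing $\tau_i^0$ are absorbed in all the errors below.

**2) The first step.** For the weak source, Lemma 5, (7) and (23) give
$$p_1^0=\gamma\gamma_2\sum_j|w_j|^2\hat f_0(\omega_j)^3k_j+o(1),\qquad q_1^0=\gamma_1\Gamma_1(r^0)^*\phi+O(K^{-1/4}).\tag{37}$$

For $i\ge2$, Lemma 6 and (7) give
$$\sqrt K\,\Gamma_i(r^0)v_i^0=\gamma\sum_j\hat f_0(\omega_j)^2w_jg_{ij}k_j+O(\sqrt L\,\vartheta\log m).$$
Here $\mathbb Ew_jg_{ij}=L^{-1/2}S_j\mu_i/\bar\mu$, and the sum has total variance at most two. W.h.p. it deviates from its mean by at most $\sqrt{s\log m}$ for all $i$. By (22),
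$$p_i^0=\frac{\gamma\mu_i}{\vartheta\sqrt K}\Big(L^{-1}\sum_jS_j\hat f_0(\omega_j)^2k_j+o(1)\Big).\tag{38}$$

Next write $\sqrt K\hat u_i^0=\mu_iS+E$. Lemma 6, (22) and (26) give $\|\hat\phi E\|_\infty=o(\mu_i)$. By (13),
$$K^{-1/2}\sum_j\overline{r_j^\star}E_ja_{ij}=\frac{\Gamma_i(\hat\phi w\overline E)^*\phi}{\||\hat\phi|^2w\|}=o(\mu_i).$$
By (23), replacing $r^\star$ with $r^0$ changes this by $O(\sqrt LK^{-1/4}(1+\mu_i))=o(\mu_i)$. Therefore
$$q_i^0=\mu_iK^{-1/2}\big(\Gamma_i(r^0)^*k(0)+o(1)\big).\tag{39}$$

By (36)–(38), each $u_i^1$ is within $o(1)$ of a deterministic flat vector, which is the same for all $i\ge2$. By (12) and (36), the vectors $\Gamma_1(r^0)^*\phi$ and $\Gamma_i(r^0)^*k(0)$ have norm $\asymp1$. So (11) gives
$$\zeta_1^1\asymp\lambda^2\vartheta,\qquad\zeta_i^1\asymp\lambda^2\vartheta\mu_i^2/K\quad(i\ge2).$$
Thus $\zeta_1^1\ge K$, and the choice of $\mu_2$ gives $D_1\lesssim1/\log m$. At time 1, sources $2,\dots,s$ contribute a relative error $O(\bar\mu^2/K)$ to (10). By (13) and (37), $\rho_1\asymp\zeta_1^1$ and
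$$r^1\propto F^0r^0+O(K^{-1/4}),\qquad F^0\propto\hat u_1^1\overline{\hat\phi}.$$

**3) The next steps.** Put $f_1^0=f_0$ and $f_i^0=k(0)$ for $i\ge2$. We show by induction on $1\le t\le t_0+1$ that $D_t=o(1)$, that $\rho_t\asymp\zeta_{i_t}^t\ge K$, and that
$$d(u_i^t,f_i^t)+d\big(v_i^t,\Gamma_i(r^{t-1})^*f_i^{t-1}\big)+d(r^t,G_tw)=o(1).$$
Here the $f_i^t$ are deterministic flat vectors, equal for all $i\ge2$. Each $G_t$ is a deterministic product of $2t+2$ flat transforms, starting from $G_0=\hat f_0^2$. Part 2 is the case $t=1$.

Assume the claim up to time $t$. Then $\tau_i^t=O(1/\lambda)$. By (12), $p_i^t$ equals, up to $o(1)$ and a scalar of modulus $\asymp1$,
$$\sum_j|w_j|^2\big(G_tG_{t-1}\hat f_i^{t-1}\big)(\omega_j)\,k_j.$$
By (36), this defines a flat vector $f_i^{t+1}$ and shows that $\|p_i^t\|\asymp1$. Similarly, $q_i^t$ is a unimodular multiple of $\Gamma_i(r^t)^*f_i^t$ up to $o(1)$, and $\|q_i^t\|\asymp1$.

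Now (11) gives $D_{t+1}\lesssim D_t$ and (16). The term $i_{t+1}$ dominates (14), so $F^t$ is within $o(1)$ of a unimodular multiple of the normalized product $\hat f_{i_{t+1}}^{t+1}\hat f_{i_{t+1}}^t$. Thus step $t$ is regular, and the claim holds at time $t+1$ with $G_{t+1}=G_t\hat f_{i_{t+1}}^{t+1}\hat f_{i_{t+1}}^t$. ∎
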